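# Conjugate points and ergodicity in differential games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players move with bounded speeds, each on a compact Riemannian manifold of his own, and the payoff is the long time average of a continuous function of the two positions. On standard tori, every rational speed ratio admits a cost for which the game is not ergodic. We show that the situation is very different when one manifold is a round sphere or a standard projective space of dimension at least two, and the other is such a space or a flat torus. The game is then ergodic for every continuous cost, unless the two players meet conjugate points with the same frequency. On unit spheres $S^m$ and $S^n$, $m\ge n\ge2$, this leaves the single speed ratio $(m-1)/(n-1)$. Ergodicity does fail at that ratio when $m=n$ and for the three Hopf pairs $(3,2)$, $(7,4)$, $(15,8)$. These are the only such pairs of spheres for which the limit value can be smooth and nonconstant.

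## Introduction

Let $M$ and $N$ be compact connected Riemannian manifolds without boundary, of dimensions $m,n\ge1$. Two players move on them under the constraints

$$x(t)\in M,\quad |\dot x(t)|\le1,\qquad y(t)\in N,\quad |\dot y(t)|\le\gamma, \tag{1}$$

where $\gamma>0$ is the *speed ratio*. Given a continuous running cost $l$ on $X=M\times N$, the first player minimizes and the second maximizes

$$J_T=\frac1T\int_0^T l(x(t),y(t))\,dt .$$

Let $v_T(z)$ be the value of this game from the initial state $z=(x,y)$. Following Alvarez and Bardi [2], we call the game *ergodic* if $v_T$ converges uniformly to a constant $\lambda$ as $T\to\infty$. In that case the long-time-average-cost (LTAC) game is ergodic too: the lower value of $\liminf J_T$ and the upper value of $\limsup J_T$ equal $\lambda$ at every state [2, Theorem 1.1].

Neither player can influence the position of the other, so criteria based on controllability by a single player do not apply. For such *separately controllable* systems, Proposition 2.2 of [2] proves ergodicity on tori when $l$ has a saddle point. Each player goes to his coordinate of the saddle and stays there. The shape of the state space plays no role in that argument.

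Without a saddle point ergodicity can fail [3,5]. Call $\gamma$ *resonant* if the game is not ergodic for some continuous cost. For two circles of equal length, the resonant ratios are exactly the rational ones (Cardaliaguet [8]; see also [13, Examples 3.4 and 3.6]). On standard tori of any dimension all rational ratios remain resonant. Hochart [13] related ergodicity for all costs on a torus to the absence of disjoint *dominions*, that is, of disjoint closed sets in which the two players can respectively keep the state.

We ask whether these resonances come from separate controllability or from the torus. *Can the shape of the state spaces replace the saddle point condition?*

It can, and the relevant quantity is the frequency $\nu$ of conjugate points: a geodesic of length $T$ contains $\nu T/\pi+O(1)$ of them, counted with multiplicity. Let $M$ be a compact rank one symmetric space of dimension at least two, and let $N$ be such a space or a flat torus. Our main result, Theorem 2.1, states that a resonant ratio must satisfy

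$$\nu(M)=\gamma\,\nu(N). \tag{2}$$

Thus a player on a round sphere of dimension at least two and a player on a flat torus always play an ergodic game, whatever the speeds and the cost. On two unit spheres of dimensions at least two, the only possible resonance is $\gamma=(m-1)/(n-1)$.

The ratio (2) is resonant when $M=N$ and when $M\to N$ is a Hopf fibration, so the resonances are completely determined for these pairs. For every other pair of spheres we prove that the values cannot approach a smooth nonconstant function (Theorem 4.1). This uses Adams' theorem on the Hopf invariant. We do not know whether a nonsmooth limit can occur for those pairs at the ratio (2). For general metrics we treat only the case where $N$ is a circle (Proposition 3.1).

Condition (2) is easy to explain when a smooth hypersurface separates two dominions and neither player can force the state across it. Such a hypersurface is ruled by pairs of geodesics, and it develops a singularity unless the focusing in the two factors balances. The difficulty is that dominions are merely closed sets. We show that two disjoint dominions come closest along a pair of complete geodesic rays. By moving one dominion with isometries, we find so many of these pairs that they fill a set of positive measure in a $C^{1,1}$ hypersurface, where the smooth argument can be carried out.

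Several ingredients are borrowed. Proposition 1.1 is a version of Hochart's criterion. Lemma 1.1 is close to the analysis of equality in the lion and man game, see [15]. The measure estimate follows the idea of the kinematic formula [14], and the rotation argument is that of symplectic Sturm theory [4]. The use of the Wang sequence and Adams' theorem is modelled on the study of fiberings of spheres, see [7]. Smooth hypersurfaces of the kind above are studied in dimension four in [12], as null hypersurfaces of a neutral metric.

Section 1 derives the consequences of non-ergodicity on arbitrary manifolds. Section 2 proves the main theorem, and Section 3 contains examples. Section 4 is devoted to spheres at the ratio (2).

## 1 The game and its dominions

Dividing the metric of $N$ by $\gamma^2$ reduces (1) to the case $\gamma=1$, and we do so in all proofs of Sections 1 and 2. We write $d$ for the distance in either factor. We give $X$ one half of the product metric, so that

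$$\operatorname{dist}\big((x,y),(x',y')\big)^2=\tfrac12\big(d(x,x')^2+d(y,y')^2\big).$$

A strategy is a nonanticipating map from the paths of the opponent to the player's own paths. To recover the usual setting, embed $M$ isometrically in a Euclidean space and write $\dot x=\Pi_xa$, $|a|\le1$, where $\Pi_x$ is the projection onto $T_xM$. Do the same for $N$, and extend the data. Then $X$ is invariant and the Isaacs condition holds. Hence the lower and upper values of $J_T$ coincide, and $w_T=Tv_T$ satisfies the dynamic programming principle [9]

$$w_{T+s}(z)=\inf_{\alpha}\sup_{y(\cdot)}\Big\{\int_0^s l(z(t))\,dt+w_T(z(s))\Big\},\qquad z(\cdot)=(\alpha[y],y). \tag{3}$$

The proof of [2, Theorem 1.1] involves only states reached by the trajectories, so it applies on the invariant set $X$.

A nonempty compact set $K\subset X$ is a *dominion of the first player* if

$$\forall (x,y)\in K,\ \forall y'\in N,\ \exists x':\quad (x',y')\in K,\quad d(x,x')\le d(y,y').$$

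Dominions $L$ of the second player are defined by exchanging the factors. The letters $K$ and $L$ will always refer to the first and the second player, respectively.

**Proposition 1.1.** *The family $(v_T)$ is equicontinuous. If the game is not ergodic, there are disjoint dominions $K$ and $L$.*

*Proof.* Let $h=d(x,x')$. With a path $x(\cdot)$ from $x$ associate the path that goes from $x'$ to $x$ in time $h$ and then follows $x(t-h)$. This map is nonanticipating, and the two paths stay within distance $h$. Composing strategies with such maps, in both factors, shows that $v_T$ has the modulus of continuity of $l$.

By (3), $\max w_T$ is subadditive in $T$ and $\min w_T$ is superadditive. So $\max v_T$ and $\min v_T$ converge, and the game is ergodic exactly when their limits agree. If it is not ergodic, a sequence $v_{T_j}$, $T_j\to\infty$, converges uniformly to a nonconstant function $u$.

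Divide (3) by $T=T_j$ and use $|w_{T+s}-w_T|\le s\|l\|_\infty$. This gives $u(z)=\inf_\alpha\sup_{y(\cdot)}u(z(s))$. Therefore

$$\max_{d(y,y')\le s}\ \min_{d(x,x')\le s}u(x',y')\ \le\ u(x,y)\ \le\ \min_{d(x,x')\le s}\ \max_{d(y,y')\le s}u(x',y') \tag{4}$$

for all $s>0$. The sets $K=\{u=\min u\}$ and $L=\{u=\max u\}$ are the required dominions. □

Smooth limits are described by a first order equation.

**Proposition 1.2.** *A function $u\in C^\infty(X)$ is a uniform limit point of $v_T$ as $T\to\infty$, for some continuous cost, if and only if*

$$|D_xu|=\gamma\,|D_yu|\quad\text{in }X. \tag{5}$$

*In that case the cost $l=u$ gives $v_T=u$ for all $T$. If $u$ is not constant, the LTAC game with this cost is not ergodic either.*

*Proof.* Every limit point satisfies (4), and expanding (4) at $s=0$ gives (5).

Conversely, assume (5) and take $l=u$. The feedback

$$\dot x=-\frac{D_xu}{\sqrt{|D_xu|^2+\varepsilon^2e^{-2t}}}$$

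defines a strategy for which $\frac{d}{dt}u(z(t))\le\varepsilon e^{-t}$. So the first player can keep $u(z(t))\le u(z)+\varepsilon$ forever. Likewise the second can keep $u(z(t))\ge u(z)-\varepsilon$. Hence the lower values are at most $u$ and the upper values are at least $u$, both in finite horizon and in the LTAC game. The remaining claims follow. □

We next describe where two dominions come closest. Let $\mathcal S=SM\times SN$ be the product of the unit tangent bundles, with projection $\pi:\mathcal S\to X$. A point $\zeta\in\mathcal S$ determines two unit speed geodesics $x(\cdot)$ and $y(\cdot)$. We define two commuting flows on $\mathcal S$ by

$$\phi_t\zeta=(\dot x(t),\dot y(t)),\qquad \psi_s\zeta=(\dot x(-s),\dot y(s)).$$

The curve $s\mapsto\pi\psi_s\zeta$ is a unit speed geodesic of $X$, with initial velocity $\mathbf n(\zeta)=(-\dot x(0),\dot y(0))$.

If $r=\operatorname{dist}(K,L)>0$, we call $\zeta$ a *contact* of $(K,L)$ when $\pi\zeta\in K$ and $\pi\psi_r\zeta\in L$.

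**Lemma 1.1.** *Two disjoint dominions have a contact. If $\zeta$ is a contact, then so is $\phi_t\zeta$ for every $t\ge0$.*

*Proof.* Let $(x_0,y_0)\in K$ and $(x_1,y_1)\in L$ be at distance $r$. Put $a=d(x_0,x_1)$ and $b=d(y_0,y_1)$. If $a<b$, move $y_0$ towards $y_1$ by $(b-a)/2$. The definition of $K$ gives a point of $K$ at distance at most $(a+b)/2<r$ from $(x_1,y_1)$, which is impossible. The case $a>b$ is excluded in the same way, using $L$. So $a=b=r$, and minimizing segments in the two factors give a contact.

Now let $\zeta$ be a contact, so that $(x(0),y(0))\in K$ and $(x(-r),y(r))\in L$. Let $0<h<r$. There are points $x'$ and $y'$ with

$$(x',y(h))\in K,\quad d(x',x(0))\le h,\qquad (x(h-r),y')\in L,\quad d(y',y(r))\le h.$$

The triangle inequality gives $d(x',x(h-r))\le r$ and $d(y(h),y')\le r$. Both are equalities, because $\operatorname{dist}(K,L)=r$.

The broken geodesic from $x(h-r)$ through $x(0)$ to $x'$ is therefore minimizing and has no corner. This means that $x'=x(h)$. Similarly $y'=y(r+h)$. Thus $\phi_h\zeta$ is a contact, and we iterate. □

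## 2 Ergodicity on symmetric spaces

By a *rank one space* we mean a compact rank one symmetric space of dimension at least two. These are the round spheres and the real, complex, quaternionic and Cayley projective spaces with their standard metrics, at any scale. We use three standard facts about them [6, Chapter 3]:

- The isometry group is transitive on the unit tangent bundle.
- All geodesics are periodic.
- Along a unit speed geodesic, the normal Jacobi fields satisfy $\ddot q_i+k_i^2q_i=0$, $1\le i\le m-1$, in a suitable parallel orthonormal frame. The constants $k_i>0$ do not depend on the geodesic.

We set
$$\nu(M)=k_1+\dots+k_{m-1}.$$
For $S^m$ and $\mathbb{RP}^m$ with curvature 1 this is $m-1$. For the other projective spaces, with maximal curvature 4 and real dimension $m$, it is $m+e-2$, where $e=2,4,8$ is the dimension of the division algebra. For a flat torus, including a circle, all $k_i$ vanish and $\nu=0$. Dividing the metric by $\gamma^2$ multiplies $\nu$ by $\gamma$.

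**Theorem 2.1.** *Let $M$ be a rank one space, and let $N$ be a rank one space or a flat torus. If $\nu(M)\ne\gamma\,\nu(N)$, then the game is ergodic for every continuous running cost.*

For the proof we take $\gamma=1$, assume that disjoint dominions exist, and show that $\nu(M)=\nu(N)$. Put $p=m+n$. The two cases are treated together, with the following notation.

- If $N$ is a rank one space, then $G$ is the product of the isometry groups of $M$ and $N$, $\mathcal S_0=\mathcal S$, and $k=1$.
- If $N=\mathbb R^n/\Gamma$, then $G$ is the product of the isometry group of $M$ and the translation group of $N$. Moreover $\mathcal S_0=\{\zeta\in\mathcal S:\dot y(0)=\omega\}$, for a unit vector $\omega$ to be chosen, and $k=n$.

In both cases $G$ is a compact Lie group that maps dominions to dominions. It acts transitively on $\mathcal S_0$ and commutes with $\phi$ and $\psi$. Also

$$k=2p-1-\dim\mathcal S_0. \tag{6}$$

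We write $\mathcal H^j$ for Hausdorff measure.

**Lemma 2.1.** *There are dominions $K,L$, a nonempty open set $U\subset G$, a number $\varepsilon>0$ and, in the flat case, a vector $\omega$, with the following property. For every $g\in U$ we have $r(g):=\operatorname{dist}(K,gL)\ge2\varepsilon$, and the contacts of $(K,gL)$ that lie in $\mathcal S_0$ form a set of positive $\mathcal H^k$ measure.*

*Proof.* Start with disjoint dominions, and choose $\varepsilon$ and a neighborhood $U$ of the identity on which $r(g)\ge2\varepsilon$. By Lemma 1.1 the contacts of $(K,gL)$ contain an arc of an orbit of $\phi$. This settles the rank one case.

Let $N$ be flat. We first show that the direction $\omega$ of a contact belongs to a fixed countable set. Write $y(t)=y_0+t\omega$, and let $P$ be a period of $x(\cdot)$. By Lemma 1.1, $(x(0),y_0+jP\omega)\in K$ for all integers $j\ge0$. The closure of these multiples of $P\omega$ is a closed subgroup of $N$. Its identity component is the image of a subspace $V\subset\mathbb R^n$ spanned by vectors of $\Gamma$.

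Thus $(x(0),y_0+a)\in K$ for all $a\in V$. Comparing with the point $(x(-r),y_0+r\omega)\in gL$, where $r=r(g)$, we get $|r\omega-a|\ge r$ for all $a\in V$. Hence $\omega\perp V$. On the other hand, $jP\omega\in V+\Gamma$ for some $j\ge1$. So $\omega$ is a positive multiple of the projection of a lattice vector onto $V^\perp$. There are countably many such unit vectors.

For each $\omega$, the set of $g\in U$ such that $(K,gL)$ has a contact of direction $\omega$ is closed in $U$. By Baire's theorem one of these sets has interior points. We fix that $\omega$ and replace $U$ by the interior.

Let $\tau_a$ be the translation of $N$ by $a$; it is central in $G$. If $a\perp\omega$ and both $g$ and $\tau_ag$ lie in $U$, a contact of direction $\omega$ for $g$ gives
$$r(\tau_ag)^2\le r(g)^2+\tfrac12|a|^2 .$$
The same holds with $g$ and $\tau_ag$ exchanged. Therefore $r$ is locally constant along the translations orthogonal to $\omega$.

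Take a small closed ball $B\subset\omega^\perp$ centered at $0$, and set
$$K'=\bigcup_{a\in B}\tau_aK,\qquad L'=\bigcup_{a\in B}\tau_aL .$$
These sets are dominions. After shrinking $U$, we have $\operatorname{dist}(K',gL')=r(g)$ for all $g\in U$. If $\zeta\in\mathcal S_0$ is a contact of $(K,gL)$, then every $\tau_a\phi_t\zeta$ with $a\in B$ and $t\ge0$ is a contact of $(K',gL')$. These points project onto a subset of $N$ with nonempty interior, so they have positive $\mathcal H^n$ measure. We replace $(K,L)$ by $(K',L')$. □

With these $K$, $L$ and $\varepsilon$, define

$$\mathcal K=\{\zeta\in\mathcal S_0:\ \pi\psi_{-\varepsilon}\phi_t\zeta\in K,\ \ \operatorname{dist}(\pi\psi_{\varepsilon}\phi_t\zeta,K)=2\varepsilon\ \ \forall t\ge0\},$$

$$\mathcal L=\{\zeta\in\mathcal S_0:\ \pi\psi_{\varepsilon}\phi_t\zeta\in L,\ \ \operatorname{dist}(\pi\psi_{-\varepsilon}\phi_t\zeta,L)=2\varepsilon\ \ \forall t\ge0\}.$$

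Both sets are compact and forward invariant under $\phi$. Let $g\in U$ and let $\zeta\in\mathcal S_0$ be a contact of $(K,gL)$. By Lemma 1.1, each curve $s\mapsto\pi\psi_s\phi_t\zeta$, $0\le s\le r(g)$, is a shortest segment from $K$ to $gL$. Therefore

$$\psi_\varepsilon\zeta\in\mathcal K,\qquad g^{-1}\psi_{r(g)-\varepsilon}\zeta\in\mathcal L. \tag{7}$$

The next proof uses Ilmanen's lemma [10]: if $f_1\le f_2$ on an open set, with $f_1$ locally semiconvex and $f_2$ locally semiconcave (with linear moduli), then there is a locally $C^{1,1}$ function between them. The statement passes to manifolds by a partition of unity.

**Lemma 2.2.** *The map $\pi$ sends $\mathcal K$ bi-Lipschitz onto a compact subset of a $C^{1,1}$ hypersurface $\Sigma\subset X$, not necessarily closed. This hypersurface has a locally Lipschitz unit normal field, equal to $\mathbf n(\zeta)$ at $\pi\zeta$ for every $\zeta\in\mathcal K$. The same is true for $\mathcal L$, with another hypersurface.*

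*Proof.* Let $d_K$ be the distance from $K$, and let $K^*=\{d_K\ge2\varepsilon\}$. The distance from a closed set is locally semiconcave outside that set [16]. On $\{0<d_K<2\varepsilon\}$ we can therefore find a locally $C^{1,1}$ function $h$ with
$$2\varepsilon-d_{K^*}\le h\le d_K .$$

For $\zeta\in\mathcal K$ and $|s|<\varepsilon$, both bounds equal $\varepsilon+s$ at $\pi\psi_s\zeta$. So $h=\varepsilon$ and $\langle\nabla h,\mathbf n(\zeta)\rangle=1$ at $\pi\zeta$. Since the 1-Lipschitz function $d_K$ touches $h$ from above there, we also have $|\nabla h|\le1$. Hence $\nabla h(\pi\zeta)=\mathbf n(\zeta)$.

Take $\Sigma=\{h=\varepsilon,\ \nabla h\ne0\}$. The identity just proved gives a Lipschitz inverse of $\pi|_{\mathcal K}$. The proof for $\mathcal L$ is symmetric. □

**Lemma 2.3.** *$\mathcal H^{p-1}(\pi\mathcal K)>0$.*

*Proof.* Consider
$$I=\{(\zeta,\zeta',s,g)\in\mathcal S_0\times\mathcal S_0\times\mathbb R\times G:\ \psi_s\zeta=g\zeta'\}.$$
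By transitivity, $I$ is a smooth bundle over $\mathcal S_0\times\mathcal S_0\times\mathbb R$, with compact fibre of dimension $\dim G-\dim\mathcal S_0$. Let $I_0$ be its part over $\mathcal K\times\mathcal L\times[0,\operatorname{diam}X]$.

Suppose the lemma is false. By Lemma 2.2, $\mathcal K$ is then a finite union of Lipschitz images of null subsets of $\mathbb R^{p-1}$. The set $\mathcal L$ is a finite union of Lipschitz images of subsets of $\mathbb R^{p-1}$. So $I_0$ is a finite union of Lipschitz images of null subsets of a Euclidean space of dimension
$$2(p-1)+1+\dim G-\dim\mathcal S_0=\dim G+k,$$
by (6). Thus $\mathcal H^{\dim G+k}(I_0)=0$.

Apply Eilenberg's inequality [11, 2.10.25] to the projection $I_0\to G$. It bounds the upper integral over $G$ of the $\mathcal H^k$ measure of the fibres by a constant times $\mathcal H^{\dim G+k}(I_0)$. Hence almost every fibre is $\mathcal H^k$-null.

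However, by (7), for every $g\in U$ the fibre contains
$$\big(\psi_\varepsilon\zeta,\ g^{-1}\psi_{r(g)-\varepsilon}\zeta,\ r(g)-2\varepsilon,\ g\big)$$
for each contact $\zeta\in\mathcal S_0$ of $(K,gL)$. By Lemma 2.1, the first coordinates of these points already have positive $\mathcal H^k$ measure. This is a contradiction. □

*Proof of Theorem 2.1.* Suppose the game is not ergodic for some cost. Then Proposition 1.1 and Lemmas 2.1–2.3 apply. Choose a density point $z_0=\pi\zeta_0$ of $\pi\mathcal K$ in $\Sigma$ at which the unit normal of $\Sigma$ is differentiable and its covariant derivative $A$ is symmetric. Almost every point of $\pi\mathcal K$ has these properties. Let $x(\cdot)$, $y(\cdot)$ be the geodesics of $\zeta_0$.

*Step 1: a family of Jacobi fields without zeros.* The subspace $E=\dot x(0)^\perp\oplus\dot y(0)^\perp$ has dimension $p-2$ and is tangent to $\Sigma$. Let $0\ne e\in E$. By density there are $\zeta_j\in\mathcal K$ and $t_j\downarrow0$ such that $(\pi\zeta_j-z_0)/t_j\to e$ in a chart. Since the normal is differentiable at $z_0$, the quotients $(\zeta_j-\zeta_0)/t_j$ converge to a nonzero vector $\hat e$ tangent to $\mathcal S_0$.

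The curve $D\pi\,D\phi_t\,\hat e=(\xi(t),\eta(t))$ is a pair of Jacobi fields along $x(\cdot)$ and $y(\cdot)$, with

$$(\xi(0),\eta(0))=e,\qquad(-\dot\xi(0),\dot\eta(0))=Ae. \tag{8}$$

As $\hat e$ is tangent to $\mathcal S_0$, we have $\dot\xi(0)\perp\dot x(0)$ and $\dot\eta(0)\perp\dot y(0)$. So both fields are normal. In the flat case we also have $\dot\eta\equiv0$.

For $t\ge0$ the points $\phi_t\zeta_j$ and $\phi_t\zeta_0$ lie in $\mathcal K$, where $\pi$ is bi-Lipschitz. Passing to the limit, we get $|D\pi\,D\phi_t\hat e|\ge c\,|D\phi_t\hat e|>0$. Thus the pair $(\xi(t),\eta(t))$ never vanishes for $t\ge0$.

*Step 2: comparison of the frequencies.* Use parallel orthonormal frames in which the Jacobi equations are diagonal. Let $Y(t)$ be the matrix of the linear map $e\mapsto(\xi(t),\eta(t))$. Then $Y(0)$ is the identity, and $\det Y(t)>0$ for $t\ge0$ by Step 1. Moreover $\ddot Y+\kappa^2Y=0$, where $\kappa$ is the diagonal matrix of the numbers $k_j$ of both factors.

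Let $\mathcal E=\operatorname{diag}(-\mathrm{Id}_{m-1},\mathrm{Id}_{n-1})$. The matrix $Y^{\mathsf T}\mathcal E\dot Y-\dot Y^{\mathsf T}\mathcal EY$ is constant, and it vanishes at $t=0$ by (8). Therefore $S=\mathcal E\dot YY^{-1}$ is symmetric for all $t\ge0$.

Let $D$ be obtained from $\kappa$ by replacing its zero diagonal entries by 1, and put
$$Z=DY+i\,\mathcal E\dot Y=(D+iS)\,Y .$$
If $k_j>0$, the $j$-th row of $Z$ satisfies $\dot Z_j=-i\,\mathcal E_{jj}k_jZ_j$. If $k_j=0$, the row belongs to the flat factor and is constant. Consequently

$$\det Z(t)=e^{\,i(\nu(M)-\nu(N))t}\det Z(0). \tag{9}$$

On the other hand,
$$\det Z(t)=\det D\,\det Y(t)\prod_j\big(1+is_j(t)\big),$$
where the $s_j(t)$ are the eigenvalues of the real symmetric matrix $D^{-1/2}S(t)D^{-1/2}$. So $\det Z$ never vanishes, and $\sum_j\arctan s_j(t)$ is a continuous argument of it that is bounded on $[0,\infty)$. By (9), $\nu(M)=\nu(N)$. □

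**Remark 2.1.** The cost may also depend continuously on the velocities $\dot x$ and $\dot y$. Under the hypotheses of Theorem 2.1, the lower and the upper game are then each ergodic. Indeed, the values are equicontinuous because nearby states are related by isometries close to the identity. The rest of the proof of Proposition 1.1 applies to either value.

**Remark 2.2.** Paths lift to Riemannian coverings, so the value for a lifted cost is the lift of the value. Theorem 2.1 therefore extends to finite quotients of $M$ and $N$. In particular it covers spherical space forms of dimension at least two, played against each other or against closed flat manifolds.

## 3 Examples

**Example 1: tori.** On $\mathbb T^m\times\mathbb T^n$ let $\gamma=j/j'$, with $j,j'$ positive integers. The function $u=\cos2\pi(jx_1-j'y_1)$ solves (5), so $\gamma$ is resonant. This is the known obstruction recalled in the Introduction. Here both frequencies vanish, and (2) is empty.

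**Example 2: submersions.** Let $h:M\to N$ be a Riemannian submersion and let $\gamma=1$. Take a smooth nonconstant function $F$ with compact support in $(0,\operatorname{inj}N)$, and set
$$u(x,y)=F\big(d(h(x),y)\big).$$
Then $|D_xu|=|F'|=|D_yu|$, so the ratio 1 is resonant by Proposition 1.2. This applies to the identity map, and to the Hopf fibrations
$$S^{2j+1}\to\mathbb{CP}^j,\qquad S^{4j+3}\to\mathbb{HP}^j,\qquad \mathbb{CP}^{2j+1}\to\mathbb{HP}^j,\qquad S^{15}\to S^8,$$
where the bases have maximal curvature 4. In particular the unit sphere $S^{2n-1}$ submerses onto the sphere $S^n$ of radius $1/2$ for $n=2,4,8$.

Together with Theorem 2.1, this gives a complete answer for these pairs.

**Corollary 3.1.** *Let $M$ and $N$ be rank one spaces such that, after a rescaling, there is a Riemannian submersion $M\to N$. Then the game is ergodic for every continuous cost if and only if $\gamma\ne\nu(M)/\nu(N)$. For unit spheres, the only resonant ratio is $\gamma=1$ if $m=n\ge2$, and it is $\gamma=2$ if $(m,n)$ is $(3,2)$, $(7,4)$ or $(15,8)$.*

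**Example 3: one player on a circle.** In this case conjugate points force ergodicity without any symmetry of $M$.

**Proposition 3.1.** *Let $N$ be a circle. Assume that every geodesic $[0,\infty)\to M$ contains a pair of conjugate points, as is the case when $M$ has positive Ricci curvature. Then no speed ratio is resonant.*

*Proof.* Rescale so that $\gamma=1$, and suppose that $K$ and $L$ are dominions at distance $r>0$. By Lemma 1.1, for a suitable arclength coordinate on $N$ there is a geodesic $x(\cdot)$ with
$$(x(t),t)\in K,\qquad(x(t-r),t+r)\in L\qquad\text{for all }t\ge0 .$$
In particular $(x(0),2r)\in L$.

For large $T$, the second variation provides a curve $c:[0,T]\to M$ from $x(0)$ to $x(T)$, with constant speed $\vartheta<1$ and $d(c(t),x(t))<r$. Apply the definition of $L$ along finer and finer partitions of $[0,T]$ and use Ascoli's theorem. We obtain a $\vartheta$-Lipschitz function $b:[0,T]\to\mathbb R$ with $b(0)=2r$ and $(c(t),b(t))\in L$.

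The equality $b(t)=t$ is impossible, since it would bring $L$ closer than $r$ to $(x(t),t)$. Hence $b(T)=T+2s$ with $0<s<r$. But then $(x(T),T+2s)\in L$ is within distance $s$ of $(x(T+s),T+s)\in K$, a contradiction. □

## 4 Spheres at the critical ratio

**Theorem 4.1.** *Let $M=S^m$ and $N=S^n$ be unit spheres, with $m\ge n\ge1$ and $m\ge2$. The following statements are equivalent.*

(i) *For some continuous cost, $v_T$ has a nonconstant uniform limit point of class $C^\infty$ as $T\to\infty$.*

(ii) *Equation (5) has a nonconstant $C^\infty$ solution.*

(iii) *Either $m=n$ and $\gamma=1$, or $(m,n)\in\{(3,2),(7,4),(15,8)\}$ and $\gamma=2$.*

We use two results from topology. The first is the Wang sequence [17, Chapter VII]. For a bundle $W\to S^q$, $q\ge2$, with fibre $F$, there is an exact sequence with coefficients in any field,
$$\cdots\to H^j(W)\to H^j(F)\xrightarrow{\ \theta\ }H^{j-q+1}(F)\xrightarrow{\ \iota\ }H^{j+1}(W)\to\cdots .$$
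The map $\theta$ is a graded derivation. Moreover $\iota(a|_F)=\pm\,s\,a$, where $s$ is the pullback of the generator of $H^q(S^q)$. The sequence also holds for pairs of bundles and is compatible with connecting homomorphisms.

The second is Adams' theorem [1]. If $C$ is a finite complex with $H^j(C;\mathbb Z_2)=0$ for $n<j<2n$, and some class in $H^n(C;\mathbb Z_2)$ has nonzero square, then $n\in\{1,2,4,8\}$.

*Proof of Theorem 4.1.* Proposition 1.2 shows that (i) and (ii) are equivalent, and Example 2 shows that (iii) implies (ii).

Assume (ii). Then $\gamma$ is resonant, so $m-1=\gamma(n-1)$ by Theorem 2.1. In particular $n\ge2$. It remains to prove that, if $m>n$, then $m=2n-1$ and $n\in\{2,4,8\}$.

*Step 1: two fibrations.* By Sard's theorem the solution $u$ has a regular value $c_0\in(\min u,\max u)$. Let $W$ be a connected component of $\{u\le c_0\}$. By (5), neither $D_xu$ nor $D_yu$ vanishes on $\partial W\neq\emptyset$. So both projections of $S^m\times S^n$ restrict to submersions on $W$ and on $\partial W$.

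By Ehresmann's theorem, $W$ is a bundle over $S^m$ with fibre $F'\subset S^n$, and a bundle over $S^n$ with fibre $F\subset S^m$. The fibres are compact domains with nonempty boundary. They are connected because the bases are simply connected. Thus $H^j(F')=0$ for $j\ge n$ and $H^j(F)=0$ for $j\ge m$.

Since $m>n$, the Wang sequence of the first bundle gives, over any field,

$$H^j(W)=0\quad\text{for }n\le j<m,\qquad H^m(W)\ne0. \tag{10}$$

From now on $\theta$ and $\iota$ refer to the bundle over $S^n$.

*Step 2: $m\ge2n-1$.* Since $H^n(W)=0$, there is $e\in H^{n-1}(F)$ with $\theta e=1$. If $\theta c=0$, then $c=\theta(ec)$, and so $\iota c=0$. Thus $\iota$ vanishes on $\ker\theta$, and in particular in degrees below $n-1$.

But $H^m(F)=0$, so $\iota$ maps $H^{m-n}(F)$ onto $H^m(W)\ne0$. Hence $m-n\ge n-1$.

*Step 3: $m\le2n-1$.* Use rational coefficients. A derivation $\Theta$ of negative even degree of $H^*(F)$ cannot take the value 1. Indeed, $\Theta b=1$ gives $\Theta^j(b^j)=j!$ for all $j$, whereas $b$ is nilpotent.

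Since $\theta e=1$, the degree $1-n$ of $\theta$ must be odd. Then $\theta^2$ is a derivation of even degree. If $m>2n-1$, (10) gives $H^{2n-1}(W)=0$. So $e=\theta b$ for some $b$, and $\theta^2b=1$, a contradiction. Therefore $m=2n-1$.

*Step 4: the Hopf invariant.* Use $\mathbb Z_2$ coefficients. By Step 2, $\iota$ is nonzero on $H^{n-1}(F)$ and vanishes on the hyperplane $\ker\theta$. Hence

$$c\in H^{n-1}(F),\ \ \theta c\ne0\quad\Longrightarrow\quad\iota c\ne0. \tag{11}$$

Let $\widehat W$ be the mapping cylinder of $W\to S^n$. It retracts onto $S^n$, and it is a bundle over $S^n$ whose fibre is the cone $\widehat F$ over $F$. Write $\delta$ for connecting homomorphisms. Since $H^n(W)=0$, some $\xi\in H^n(\widehat W,W)$ maps to the generator $s$ of $H^n(\widehat W)$. Its restriction to $(\widehat F,F)$ is $\delta c$ for some $c\in H^{n-1}(F)$.

We claim that $\theta c\ne0$. Otherwise $c$ extends to a class $\tilde c\in H^{n-1}(W)$, and $\xi-\delta\tilde c$ restricts to zero on $(\widehat F,F)$. As $H^0(\widehat F,F)=0$, the relative Wang sequence gives $\xi=\delta\tilde c$. Then $\xi$ maps to zero in $H^n(\widehat W)$, which is false.

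The map $\delta$ is injective on $H^{2n-1}(W)$, because $H^{2n-1}(\widehat W)=0$. So (11) yields
$$\xi^2=s\,\xi=\iota(\delta c)=\delta(\iota c)\ne0 .$$
Finally, (10) and the exact sequence of the pair give $H^j(\widehat W,W)=0$ for $n<j<2n$. Adams' theorem, applied to $\widehat W/W$, shows that $n\in\{2,4,8\}$. □

**Remark 4.1.** Smoothness is used only to produce the domain $W$. For a general non-ergodic game, Section 2 gives a subset of positive measure of a $C^{1,1}$ hypersurface, but not a closed hypersurface. For this reason we do not decide whether the ratio (2) is resonant for pairs such as $(S^4,S^2)$ or $(S^5,S^3)$.

## REFERENCES

[1] J. F. Adams, *On the non-existence of elements of Hopf invariant one*, Ann. of Math. **72** (1960), 20–104.

[2] O. Alvarez and M. Bardi, *Ergodic problems in differential games*, Advances in dynamic game theory, Ann. Internat. Soc. Dynam. Games, no. 9, Birkhäuser, Boston, 2007, pp. 131–152.

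[3] O. Alvarez and M. Bardi, *Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations*, Mem. Amer. Math. Soc. **204** (2010), no. 960.

[4] V. I. Arnold, *The Sturm theorems and symplectic geometry*, Funct. Anal. Appl. **19** (1985), 251–259.

[5] M. Bardi, *On differential games with long-time-average cost*, Advances in dynamic games and their applications, Ann. Internat. Soc. Dynam. Games, no. 10, Birkhäuser, Boston, 2009, pp. 3–18.

[6] A. L. Besse, *Manifolds all of whose geodesics are closed*, Springer, Berlin, 1978.

[7] W. Browder, *Higher torsion in H-spaces*, Trans. Amer. Math. Soc. **108** (1963), 353–375.

[8] P. Cardaliaguet, *Ergodicity of Hamilton–Jacobi equations with a noncoercive nonconvex Hamiltonian in $\mathbb R^2/\mathbb Z^2$*, Ann. Inst. H. Poincaré Anal. Non Linéaire **27** (2010), 837–856.

[9] L. C. Evans and P. E. Souganidis, *Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations*, Indiana Univ. Math. J. **33** (1984), 773–797.

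[10] A. Fathi and M. Zavidovique, *Ilmanen's lemma on insertion of $C^{1,1}$ functions*, Rend. Sem. Mat. Univ. Padova **124** (2010), 203–219.

[11] H. Federer, *Geometric measure theory*, Springer, New York, 1969.

[12] N. Georgiou, *Null hypersurfaces in 4-manifolds endowed with a product structure*, arXiv:2212.10679.

[13] A. Hochart, *Unique ergodicity of deterministic zero-sum differential games*, Dyn. Games Appl. **11** (2021), 109–136; arXiv:1908.03643.

[14] R. Howard, *The kinematic formula in Riemannian homogeneous spaces*, Mem. Amer. Math. Soc. **106** (1993), no. 509.

[15] G. López-Acedo, A. Nicolae, and B. Piątek, *Geodesic rays, the "Lion-Man" game, and the fixed point property*, arXiv:1905.08334.

[16] C. Mantegazza and A. C. Mennucci, *Hamilton–Jacobi equations and distance functions on Riemannian manifolds*, Appl. Math. Optim. **47** (2003), 1–25.

[17] G. W. Whitehead, *Elements of homotopy theory*, Springer, New York, 1978.
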